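# A sharp threshold for the triangularity of simplex bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simplex codes rely on the observation that bases of sparse linear programs are nearly triangular. We determine when this holds in two random models. In both, the constraint matrix is drawn with independent, symmetric, sparse entries, and the instance is then conditioned on having an optimum. There is an explicit density threshold. Below it, the nucleus of the optimal basis has bounded expected size, and almost every update of a fresh factorization can be performed by permutations alone. Above it, with high probability, the nucleus has linear size and every pivot order yields LU factors with quadratically many nonzeros. For Gaussian right-hand sides and costs, we compute the limiting size of the nucleus. For boxed variables and a uniform right-hand side, the expected number of parametric simplex pivots after a unit change in one right-hand side jumps from constant to linear at the threshold.

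## 1 Introduction

Consider the linear program

$$\min\{c^Tx \;:\; Ax+s=b,\ x\ge 0,\ s\ge 0\}, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ is sparse and the variables may also have upper bounds. A basis $B$ is a nonsingular $m\times m$ submatrix of $(A\,|\,I)$. The simplex method keeps an LU factorization of $B$ and updates it whenever a column is exchanged.

Implementations depend on three empirical facts.

- After singleton rows and columns are pivoted out, the remaining *nucleus* of $B$ is usually small [12].
- On many instances the inverse of $B$ is sparse too, a property called hyper-sparsity [8].
- Many updates need no elimination. Fukasawa and Poirrier [7] gave a sparse test for this case and found that it covers about half of the updates in their experiments.

Sparsity of $A$ implies none of these facts for an arbitrary basis. But the bases that matter are selected by optimization, and we ask when that selection produces them.

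We answer this question in two random models. The first is (1) with Gaussian $b$ and $c$, where each entry of $A$ is nonzero with probability $p$. Its threshold is

$$pmn=m+n .$$

The second model has boxed variables, an arbitrary cost vector and a uniform right-hand side. Its threshold also depends on the size of the coefficients. Below the threshold, all three facts hold. Above it, the nucleus has linear size, the inverse is dense, and no pivot order avoids quadratic fill.

Both models condition the whole instance on having an optimum. This is a strong condition for sparse data, and it changes the distribution of $A$. Our threshold results concern these conditioned distributions.

The paper is organized as follows. Section 2 defines the models and derives the distribution of the optimal basis. Section 3 reviews earlier work and states the results. Section 4 treats the sparse side of the threshold, and Sections 5 and 6 treat the dense side. Section 7 counts pivots.

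## 2 Sampling an optimal basis

We use the terminology of [7]. Pivoting out column-singletons as long as possible, and then row-singletons, gives a permutation and a factorization

$$P^TBQ=\begin{pmatrix}U&U'&U''\\0&L&0\\0&L'&G\end{pmatrix}
=\underbrace{\begin{pmatrix}I&0&0\\0&L&0\\0&L'&L^G\end{pmatrix}}_{\hat L}\;
\underbrace{\begin{pmatrix}U&U'&U''\\0&I&0\\0&0&U^G\end{pmatrix}}_{\hat U}. \tag{2}$$

Here $U$ and $L$ are triangular, and $G=L^GU^G$ is the *nucleus*, with its rows and columns in any valid pivot order. We call a matrix *triangular* if it can be permuted into triangular form.

**Definition 1.** An *exchange* replaces one column of $B$ to give another basis $B'$. It is *permutable* if $\hat L^{-1}P^TB'Q$ is triangular.

Thus an exchange is permutable exactly when the structural test of [7], applied to the fresh factorization (2), succeeds.

A matrix is *generic* if every square submatrix whose nonzeros contain a perfect matching is nonsingular. Place a perfect matching of a generic basis $B$ on the diagonal. Let $D$ be the digraph with an arc $i\to j$ whenever $i\neq j$ and $B_{ij}\ne0$. Let $Y(i)$ be the set of vertices reachable from $i$, including $i$.

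Column-singletons are sources of $D$, and row-singletons are sinks. So the block $U$ consists of the vertices not reachable from a cycle. The nucleus consists of those that both reach a cycle and are reachable from one. Cramer's rule gives

$$(B^{-1})_{ij}\neq 0\iff j\in Y(i). \tag{3}$$

A basis is determined by its set $C$ of columns of $A$ and the set $R$ of rows whose slacks are nonbasic. We write $K=A[R,C]$ and $k=|R|=|C|$. The matrices $B$ and $K$ have the same nucleus.

Fix $\alpha,\beta>0$. Let $p\to0$, and put $q=1-p$, $m=\lfloor\alpha/p\rfloor$ and $n=\lfloor\beta/p\rfloor$. Before conditioning, the entries of $A$ are independent. Each is zero with probability $q$, and is otherwise a copy of a fixed symmetric random variable $a$ without atoms. Hence $\alpha$ and $\beta$ are the limiting mean numbers of nonzeros per column and per row, and $(A\,|\,I)$ is almost surely generic.

**Definition 2.** In the *Gaussian model*, $b$ and $c$ are independent standard Gaussian vectors, and $(A,b,c)$ is conditioned on (1) having an optimum. We set $\mu=1$.

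In the *boxed model*, we add the bounds $x\le\mathbf 1$ and $s\le \mathbf 1$, and assume $\mu:=\mathbb E|a|<\infty$. The pair $(A,b)$ follows the product of the law of $A$ and Lebesgue measure, restricted to feasible instances and normalized. The cost is any measurable function of $A$, perturbed lexicographically so that no nonbasic reduced cost vanishes.

Let $\operatorname{pm}(K)$ be the number of perfect matchings in the pattern of $K$.

**Lemma 1.** *In both models the optimal basis is almost surely unique. The probability that $A$ has a given pattern and that $(R,C)$ is optimal is proportional to the unconditioned probability of the pattern times a factor $\omega(K)$. This factor depends only on the pattern of $K$, and*

$$\mu^k\,\mathbf 1[\operatorname{pm}(K)\ge1]\;\le\;\omega(K)\;\le\;\mu^k\operatorname{pm}(K). \tag{4}$$

*In the Gaussian model, the left inequality is an equality.*

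*Proof.* (i) In the Gaussian model, all basic values and nonbasic reduced costs are almost surely nonzero. A given basis is optimal when these $m+n$ numbers are positive. Negating a row of $(A\,|\,b)$, or a column of $A$ together with its cost, changes the sign of exactly one of them. These operations preserve the pattern and the unconditioned distribution. So every basis is optimal with probability $2^{-m-n}$ before conditioning.

(ii) In the boxed model, each basis $B$ has exactly one dual feasible assignment of the nonbasic variables to their bounds. It is therefore optimal exactly when $b$ lies in a certain translate of $B[0,1]^m$, which we call its *cell*. The cells cover the set $\mathcal Z=(A\,|\,I)[0,1]^{n+m}$ of feasible right-hand sides. Their interiors are disjoint by nondegeneracy. Hence $\omega(K)$ is the expectation of $|\det K|$ given the pattern.

Expanding the determinant gives the upper bound in (4). For the lower bound, multiply $\det K$ by the sign of the term of one fixed perfect matching. That term then has mean $\mu^k$, and every other term has mean zero. □

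The *weight* of an event is the sum of the unnormalized probabilities of Lemma 1. Replacing $\omega(K)$ by $\mu^k\operatorname{pm}(K)$ gives its *planted weight*, which is at least as large. The planted weight of all bases with a given $k$ is

$$\Pi_k=\binom mk\binom nk k!\,(p\mu)^k. \tag{5}$$

In the planted distribution, we choose $k$ proportionally to $\Pi_k$, choose a uniform matching of size $k$, and include every other entry independently with probability $p$. The digraph of $K$ is then the random digraph $D(k,p)$.

## 3 Locating the threshold

### 3.1 Background and previous work

The two distributions behind Lemma 1 are classical. Part (i) is the sign-invariance argument from the average-case analysis of linear programming [1, 13]. Part (ii) is the tiling of a zonotope by parallelotopes [14]. The average-case literature mainly bounds numbers of vertices and pivots. The evidence on nuclei, hyper-sparsity and permutable updates is computational [7, 8, 12]. We know of no earlier threshold theorem for these properties of an optimal basis.

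Related results exist for matrices that are not selected by optimization. Duff [4] studied fill in sparse random matrices. Lipton, Rose and Tarjan [11] used separators to prove quadratic fill for symmetric elimination on sparse random graphs of large enough degree. Lemma 6 follows the separator idea, but has to allow arbitrary unsymmetric pivots, including pivots on fill entries.

Singleton elimination is the leaf removal of Karp and Sipser [10]. Takabe and Hukushima [15] related its threshold to the integrality of the vertex cover relaxation, using methods from statistical physics.

The constant in our threshold comes from the giant strong component of $D(k,p)$, which appears at $kp=1$ [9]. On the dense side, however, the planted distribution counts each basis once per perfect matching, so it favors large nuclei. We cannot transfer its giant component to the true distribution. Section 5 counts the bases directly instead, using a theorem of Frieze [6]. The special case $v=\infty$ of Lemma 3 is known in a more precise form [3].

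### 3.2 The two regimes

Write $t_+=\max(t,0)$ and put

$$\rho=\mu\,(\alpha-1)_+(\beta-1)_+ .$$

In the Gaussian model, $\rho<1$ is equivalent to $\alpha\beta<\alpha+\beta$. For $\zeta>0$, define

$$\theta(\zeta)=\frac{\zeta}{e^\zeta-1},\qquad \sigma(\zeta)=\theta(\zeta)^2e^\zeta=\Big(\frac{\zeta/2}{\sinh(\zeta/2)}\Big)^2,\qquad \xi(\zeta)=\zeta\,(1-\theta(\zeta)).$$

All implied constants may depend on $\alpha$, $\beta$ and $\mu$.

**Theorem 1.** *Let $B$ be the optimal basis in either model of Definition 2.*

*(a) If $\rho<1$, the nucleus of $B$ has expected size $O(1)$, and $B^{-1}$ has $O(m)$ nonzeros in expectation. The expected number of exchanges at $B$ is $\Theta(m)$, and the expected number that are not permutable is $O(1)$.*

*In the Gaussian model, the probability that $B$ is triangular tends to $\sqrt{1-\gamma_0}\,e^{\gamma_0/2}$, where $\gamma_0$ is the smaller root of $\mu(\alpha-\gamma)(\beta-\gamma)=\gamma$.*

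*(b) If $\rho>1$, there is $\varepsilon>0$ such that, for large $m$, the following hold with probability at least $1-e^{-\varepsilon m}$. The nucleus has size at least $\varepsilon m$. The matrix $B^{-1}$ has at least $\varepsilon m^2$ nonzeros. Every LU factorization of every row and column permutation of $B$ has at least $\varepsilon m^2$ nonzeros.*

*In the Gaussian model, the size of the nucleus divided by $m$ converges in probability to $\xi(\zeta)/\alpha$. Here $\zeta>0$ is the unique solution of*

$$\mu\,(\alpha-\zeta-\sigma(\zeta))\,(\beta-\zeta-\sigma(\zeta))=\sigma(\zeta)e^\zeta,\qquad \zeta+\sigma(\zeta)<\min(\alpha,\beta). \tag{6}$$

For example, the Gaussian model with $\alpha=\beta$ has its threshold at $\alpha=2$. At $\alpha=3$, the nucleus contains about 6.6% of the rows.

To *reoptimize row $i$*, we choose a random sign and move $b$ continuously to $b\pm e_i$. We follow the optimal basis by parametric dual simplex pivots, and stop early if the program becomes infeasible.

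**Theorem 2.** *In the boxed model, reoptimize a uniformly random row.*

*(a) If $\rho<1$, the expected number of pivots is $\Theta(1)$, and the expected number that are not permutable is $O(1/m)$.*

*(b) If $\rho>1$, the expected number of pivots is $\Theta(m)$.*

## 4 Permuting below the threshold

A column *meets* a set of rows if it has a nonzero in one of them. Let $\kappa_i$ be the number of columns of $(A\,|\,I)$ that meet $Y(i)$.

**Definition 3.** Position $i$ of $B$ is *clean* if:

1. the nonzeros of $(A\,|\,I)$ in the rows $Y(i)$ form a forest in the bipartite row-column graph, and
2. no row reachable from a cycle within $D-Y(i)$ has a nonzero in a column meeting $Y(i)$.

**Lemma 2.** *Let position $i$ of $B$ be clean. Let $B_1$ and $B_2$ be distinct bases that agree with $B$ outside column $i$. Then the exchange from $B_1$ to $B_2$ is permutable.*

*Proof.* Put $Y=Y(i)$. In both bases, the rows $Y$ vanish outside the columns $Y$. The blocks $B_1[Y,Y]$ and $B_2[Y,Y]$ are nonsingular and have forest patterns, so they are triangular.

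By condition 2, no cycle in the digraph of $B_1$ reaches $Y$. So $Y$ lies in the block $U$ of the factorization (2) of $B_1$, and the rows $Y$ of $\hat L^{-1}$ are unit rows. The matrix of Definition 1 is therefore block triangular. Its diagonal blocks are $B_2[Y,Y]$ and a principal submatrix of $\hat U$, and both are triangular. □

*Proof of Theorem 1(a).* We work in the planted distribution and transfer the bounds in step (iv).

(i) The ratio $\Pi_{k+1}/\Pi_k=(m-k)(n-k)p\mu/(k+1)$ decreases in $k$. Hence $pk$ lies within any fixed distance of $\gamma_0$, except with exponentially small probability. Since $\rho<1$, we have $0<\gamma_0<\min(1,\alpha,\beta)$. All quantities to be estimated are polynomially bounded. We may thus assume that $pk\le\gamma_1$ for a constant $\gamma_1<1$, and that $k$ and $n-k$ are $\Omega(m)$.

(ii) A vertex reachable from a cycle is the end of a path of length $j\ge0$ attached to a cycle of length $\ell\ge2$. Slack vertices have no incoming arcs. So the expected number of such vertices is at most

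$$\sum_{\ell\ge2}\sum_{j\ge0}\gamma_1^{\ell+j}=O(1).$$

This bounds the nucleus.

(iii) We show that

$$\mathbb E\,\kappa_i=O(1),\qquad \mathbb E\big[\kappa_i\,\mathbf 1[i\text{ is not clean}]\big]=O(1/m). \tag{7}$$

Explore $Y(i)$ one row at a time. Generate in advance, for successive rows, the numbers of unplanted nonzeros inside and outside $C$. Choose their positions only as the rows are explored.

The numbers of nonzeros inside $C$ define a binomial branching process with mean at most $\gamma_1$. Let $\tau$ be the total number of nonzeros in the rows of that process, including planted and slack entries. Then $\kappa_i\le\tau$ and $\mathbb E\tau^3=O(1)$.

Condition 1 holds unless an unplanted nonzero falls in a column already seen. Given the numbers, this has probability $O(\tau^2/m)$.

Now condition on the exploration. The digraph $D-Y(i)$ is still unexposed, so (ii) applies to it. Independently, each remaining row meets each of the $\kappa_i$ columns with probability at most $p$. Thus condition 2 fails with probability $O(p\kappa_i)$. This proves (7).

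(iv) By Harris's inequality,

$$\Pr[D(k,p)\text{ is acyclic}]\ge\prod_{\ell\ge2}(1-p^\ell)^{k^\ell/\ell}=\Omega(1).$$

On acyclic patterns $\operatorname{pm}(K)=1$, so weight and planted weight agree by (4). The total weight is therefore a constant fraction of the total planted weight. Hence the true probability of any event about the pattern and the basis is at most a constant times its planted probability.

So (i), (ii) and (7) hold in both models. By (3), row $i$ of $B^{-1}$ has at most $\kappa_i$ nonzeros, and position $i$ admits at most $\kappa_i$ exchanges. There are at least $k$ exchanges in total, since a column in $C$ can be replaced by the slack of its matched row. Lemma 2 and (7) give the stated expectations.

(v) In the Gaussian model, the true distribution is the planted one reweighted by $1/\operatorname{pm}(K)$. In $D(k,p)$ with $pk\to\gamma_0<1$, the cycles are disjoint with high probability, and their number is asymptotically Poisson with mean

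$$\Lambda=\sum_{\ell\ge2}\gamma_0^\ell/\ell=-\log(1-\gamma_0)-\gamma_0 .$$

This is the usual moment calculation for cycles of bounded length; longer cycles are controlled by the tail of the series. With $j$ disjoint cycles, $\operatorname{pm}(K)=2^j$. The probability of triangularity thus tends to $e^{-\Lambda}/e^{-\Lambda/2}=e^{-\Lambda/2}$. □

## 5 Counting bases by their nuclei

Let the pattern of $K$ have a perfect matching. Pivot out its row-singletons as long as possible, say $\ell$ of them, and then its column-singletons, say $u$ of them. What remains is the nucleus, of size $v=k-\ell-u$. We call $(\ell,v,u)$ the *type* of $K$.

Order the three groups of rows and columns so that their sizes are $\ell,v,u$. The resulting partition is characterized by four conditions:

- the matrix is block lower triangular;
- the first and third diagonal blocks are triangular and nonsingular;
- the second diagonal block has a perfect matching and at least two nonzeros in every row and column;
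- each row of the third group has at least two nonzeros in the last two column groups.

Let $Q_v$ be the probability of the third condition for a random $v\times v$ pattern. Let $a(u,v)$ be the probability that $D(u,p)$ is acyclic and has no sink once independent arcs to $v$ further vertices are added, each with probability $p$. Write $a(\ell,\infty)$ for the probability that $D(\ell,p)$ is acyclic.

A nonsingular triangular block has exactly one perfect matching. So by (4), the weight of type $(\ell,v,u)$ is at least

$$V(\ell,v,u)=\mu^k\frac{m!\,n!}{(m-k)!\,(n-k)!}\cdot\frac{p^\ell a(\ell,\infty)}{\ell!}\cdot\frac{Q_v}{v!^2}\cdot\frac{p^ua(u,v)}{u!}\cdot q^{\ell(v+u)+vu}, \tag{8}$$

with equality in the Gaussian model.

In this section, $\lambda=p\ell$, $x=pv$ and $y=pu$ are scaled sizes. Let $y_0=y_0(x)\in[0,1]$ solve $(1-y_0)e^{y_0}=e^{-x}$, with $y_0(\infty)=1$. Define

$$F(x,y)=\begin{cases}y\log(1-e^{-x-y})& y\le y_0,\\ y\log y-(y^2-y_0^2)/2& y\ge y_0.\end{cases}$$

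**Lemma 3.** *Uniformly for $u\le m$, and for $v\le m$ or $v=\infty$, we have $p\log a(u,v)\le F(x,y)+o(1)$. Equality holds if $(x,y)$ tends to a point with $0<y<y_0(x)$.*

*Proof.* In an acyclic digraph on $u$ vertices, repeatedly delete the sink of smallest index. Let $\tau_w$ be the position, in this order, of the last out-neighbor of $w$, or zero if there is none.

The vector $\tau$ determines the order. It is a *parking function*: for every $j<u$, at least $j+1$ entries are at most $j$. Conversely, each parking function determines an order, and arises exactly when each $w$ has an arc to position $\tau_w$ (if $\tau_w>0$) and none to a later position. Therefore

$$a(u,v)=\sum_{\tau\text{ parking}}\prod_w\pi(\tau_w),\qquad \pi(0)=q^{u-1}(1-q^v),\quad \pi(j)=pq^{u-1-j}\ \ (0<j<u).$$

Note that $\sum_{i\le j}\pi(i)=q^{u-1-j}-q^{u-1+v}$.

(i) Dropping the parking condition gives $a(u,v)\le(1-q^{u-1+v})^u$. This is the upper bound for $y\le y_0$.

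(ii) For $y>y_0$, put $j_0=\lfloor y_0/p\rfloor$ and $\pi'(j)=\pi(j)q^{(j-j_0)_+}$. Then

$$\sum_j\pi'(j)=e^{-y}\big(e^{y_0}-e^{-x}+(y-y_0)e^{y_0}\big)+O(p)=ye^{y_0-y}+O(p).$$

A parking function satisfies $\sum_w(\tau_w-j_0)_+\le(u-j_0)^2/2$. Hence

$$p\log a(u,v)\le y\log(ye^{y_0-y})+(y-y_0)^2/2+o(1)=F(x,y)+o(1).$$

(iii) The function $(e^t-e^{-x})/t$ decreases on $(0,y_0(x))$. Put $p'=-\log q$. The partial sum of $\pi$ up to $j$ is proportional to $e^{p'(j+1)}-e^{-p'(v-1)}$. Under the hypothesis for equality, $p'u\le y_0(p'(v-1))$ for small $p$. So $\pi$, once normalized, is stochastically smaller than the uniform law on $\{0,\dots,u-1\}$.

Decreasing an entry preserves the parking property, and there are $(u+1)^{u-1}\ge u^u/u$ parking functions. Thus the bound in (i) is attained within a factor $u$. □

Let $f(z)=e^z-1-z$ and

$$\Phi(x)=\max_{z>0}\,\big(2x\log f(z)-z^2\big),\qquad \Phi(0)=0.$$

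We have $zf(z)/f'(z)=\xi(z)$, which increases from $0$ to $\infty$. So the maximum is attained at the unique $\zeta$ with $\xi(\zeta)=x$.

We use Frieze's theorem [6]: for each constant $d>2$, a uniformly random bipartite graph with $v+v$ vertices, $\lfloor dv\rfloor$ edges and minimum degree at least two has a perfect matching with probability tending to one.

**Lemma 4.** *Uniformly for $v\le m$, we have $p\log Q_v\le\Phi(x)-x^2+o(1)$. Equality holds if $x$ tends to a positive limit.*

*Proof.* There are $(r!\,[z^r]f(z)^v)^2$ sequences of $r$ row-column pairs that use every row and column at least twice. Hence

$$Q_v\le q^{v^2}\sum_{r\le v^2}(p/q)^r\,r!\,\big([z^r]f(z)^v\big)^2 .$$

Bound the coefficient by $f(z)^vz^{-r}$ at $z^2=pr/q$. By Stirling's formula, each term is at most a polynomial in $m$ times $\exp\big((q/p)\Phi(x/q)\big)$. This gives the upper bound.

For the lower bound, let $\zeta$ correspond to the limit of $x$, and take $r=\lfloor dv\rfloor$ with $d=\zeta f'(\zeta)/f(\zeta)>2$. This $d$ is the mean of a Poisson($\zeta$) variable conditioned to be at least two. The local limit theorem gives $[z^r]f(z)^v=f(\zeta)^v\zeta^{-r}e^{o(v)}$. Since $pr\to\zeta^2$, this term is $\exp(\Phi(x)/p+o(m))$.

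The degrees in a random sequence have a bounded second moment. So, by the standard estimate for the configuration model, a constant fraction of the sequences repeat no pair. Frieze's theorem applies to the resulting graphs. □

Put $\gamma=\lambda+x+y$, and define

$$\begin{aligned}
h(\gamma)&=\int_0^\gamma\big(\log(\mu(\alpha-t)(\beta-t))-t\big)\,dt,\\
T(x,y)&=F(x,y)+y+y^2/2-y\log y,\\
\Gamma(x)&=\Phi(x)+2x-2x\log x-x^2/2,\\
\Psi(\lambda,x,y)&=h(\gamma)+T(\infty,\lambda)+\Gamma(x)+T(x,y).
\end{aligned}$$

The function $\Psi$ is continuous on the simplex $\lambda,x,y\ge0$, $\gamma\le\min(\alpha,\beta)$. Apply Stirling's formula to (8), and use $2\lambda(x+y)+2xy=\gamma^2-\lambda^2-x^2-y^2$. Lemmas 3 and 4 then give, uniformly,

$$p\log V(\ell,v,u)\le\Psi(\lambda,x,y)+o(1). \tag{9}$$

Equality holds at limit points with $0<\lambda<1$, $x>0$ and $0<y<y_0(x)$.

**Lemma 5.** *If $\rho>1$, then (6) has a unique solution $\zeta$, and $\Psi$ has the unique maximizer*

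$$(\lambda,x,y)=\big(\sigma(\zeta),\ \xi(\zeta),\ \zeta\theta(\zeta)\big).$$

*Equality holds in (9) at this point.*

*Proof.* We use the identities

$$\zeta\theta=\theta^2(e^\zeta-1)=\sigma(1-e^{-\zeta}),\qquad \theta^2+\zeta\theta=\sigma<1 .$$

The proof has four steps.

(i) Let $x=\xi(\zeta)>0$ and $s_0=x+y_0(x)$. We claim that

$$\zeta<s_0<-2\log\theta. \tag{10}$$

The definition of $y_0$ gives $x=\varphi(s_0)$, where $\varphi(s)=s-1+e^{-s}$ is increasing. The claim follows from

$$x-\varphi(\zeta)=(1-\sigma)(1-e^{-\zeta})>0,\qquad \varphi(-2\log\theta)-x=\sigma-1-\log\sigma>0 .$$

(ii) Fix $s=x+y>0$ and put $g(x)=\Gamma(x)+T(x,s-x)$. With $\zeta=\xi^{-1}(x)$, we have $\Gamma'(x)=-2\log\theta-x$.

If $s>s_0$, then $T=s-x+y_0^2/2$. Since $(y_0^2/2)'=1-y_0$, we get $g'(x)=-2\log\theta-s_0$, which is positive by (10).

If $s<s_0$, then

$$g'(x)=\log\frac{s-x}{\theta^2(e^s-1)} .$$

As a function of $s$, the difference $s-x-\theta^2(e^s-1)$ vanishes at $\zeta$ and is strictly increasing for $s<-2\log\theta$.

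By (10), in both cases $g'(x)$ has the sign of $s-\zeta$. So $g$ has the unique maximizer $x=\xi(s)$, and there $y<y_0(x)$. Call the maximum $H(s)$, with $H(0)=0$. Differentiating $T$ in $y$ at the maximizer gives

$$H'(s)=y+\log\frac{1-e^{-s}}y+\frac y{e^s-1}=\chi(\sigma(s)),\qquad \chi(t):=t-\log t .$$

(iii) Fix $\gamma$. The derivative of $T(\infty,\lambda)$ is $\chi(\min(\lambda,1))$, and $\chi$ decreases on $(0,1]$. So the derivative of $T(\infty,\gamma-s)+H(s)$ in $s$ has the sign of $\gamma-s-\sigma(s)$.

The function $s+\sigma(s)$ increases strictly from $1$, because $\sigma'=-\sigma\,(\coth(s/2)-2/s)>-1$. Thus the unique maximizer is $s=0$ when $\gamma\le1$. When $\gamma>1$, it is the solution of $s+\sigma(s)=\gamma$.

(iv) After these maximizations, the derivative of $\Psi$ in $\gamma$ is

$$\log\frac{\mu(\alpha-\gamma)(\beta-\gamma)}{\gamma}\quad(\gamma\le1),\qquad \log\frac{\mu(\alpha-\gamma)(\beta-\gamma)}{\sigma(s)e^s}\quad(\gamma>1).$$

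Here $\sigma(s)e^s=(s/(1-e^{-s}))^2$ increases from $1$. So the derivative is continuous and strictly decreasing. It equals $\log\rho>0$ at $\gamma=1$ and tends to $-\infty$ at $\min(\alpha,\beta)$. Its unique zero is given by (6), and $\lambda=\sigma(\zeta)<1$ there. □

**Corollary 1.** *Let $\rho>1$. In both models, the total weight is at least $\exp(\max\Psi/p-o(m))$, and $\max\Psi>\max_\lambda\Psi(\lambda,0,0)$. In the Gaussian model, $pv\to\xi(\zeta)$ in probability.*

*Proof.* The first two claims follow from Lemma 5. For the last, there are $O(m^3)$ types, and (9) makes those outside any neighborhood of the maximizer exponentially unlikely. □

## 6 Factorizing above the threshold

A large nucleus can still have sparse factors, as a tridiagonal matrix does. We show that sparse factors force small separators, and that small separators are hardly more likely than triangularity.

For a set $X$ of rows of $B$, let $N(X)$ be the set of columns that meet it. Put $\Delta(X)=|N(X)|-|X|$.

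**Lemma 6.** *Let $B$ be generic and nonsingular. Suppose some row and column permutation of $B$ has LU factors with at most $w^2$ nonzeros in total. Then for every set $Z$ of at least $w+10$ rows, there is a set $X$ of rows with $\Delta(X)\le2w$ such that $Z\cap X$ and $Z\setminus X$ both have at least $(|Z|-w)/10$ elements.*

*Proof.* Number the rows and columns in pivot order. For $X\subseteq[t]=\{1,\dots,t\}$, put $\Delta_t(X)=|N(X)\cap[t]|-|X|$. This function is submodular. It is nonnegative because the leading blocks are nonsingular. Hence taking a union or an intersection with a set of value zero does not increase it.

Call $t$ *heavy* if row $t$ of the upper factor or column $t$ of the lower factor has more than $w$ nonzeros. At most $w$ indices are heavy. Remove the heavy rows from $Z$. The *share* of a set is the fraction of the remaining $Z$ that it contains, so a single row has share at most $0.1$.

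Suppose the lemma fails. Then

$$\text{every }X\text{ with }\Delta(X)\le2w\text{ has share below }0.1\text{ or above }0.9. \tag{11}$$

We construct sets $X_t\subseteq[t]$, starting from $X_0=\emptyset$, with two properties:

- $\Delta_t(X_t)$ is at most the number of heavy indices in $[t]$;
- both $X_t$ and $[t]\setminus X_t$ have share at most $0.6$.

The set $X_m$ then contradicts (11).

Write $X=X_{t-1}$. If $t$ is heavy, take $X_t=X$. Otherwise, fix a perfect matching of the leading block of order $t-1$ and distinguish two cases.

(i) Suppose $X$ has share at most $0.5$. Let $Y$ consist of row $t$ and all rows reached from it by alternating paths through the leading block. The set $Y$ meets exactly $|Y|-1$ columns of $[t-1]$, and $Y\setminus\{t\}$ meets the same ones.

Entry $(t,j)$ of the upper factor is nonzero exactly when the minor on rows $[t]$ and columns $[t-1]\cup\{j\}$ is nonzero. By genericity, this happens exactly when column $j$ meets $Y$. So $Y$ meets at most $w$ columns $j\ge t$. It follows that $\Delta(Y)\le w$ and

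$$\Delta(X\cap Y)\le\Delta_{t-1}(X)+w\le2w .$$

If $Y$ had share above $0.9$, then $X\cap Y$ would have share between $0.9-0.6-0.1$ and $0.5$, contrary to (11). So $Y$ has share below $0.1$.

Take $X_t=X\cup Y$. Compared with $X\cup(Y\setminus\{t\})$ in the previous block, this set has one more row and at most one more column. Hence $\Delta_t(X_t)\le\Delta_{t-1}(X)$, and the share bounds hold.

(ii) Suppose $X$ has share above $0.5$. The transposed construction gives a set $J\subseteq[t]$ of columns containing column $t$. It meets exactly $|J|-1$ rows of $[t-1]$. It also meets row $t$, and at most $w$ rows $i\ge t$ in all.

Let $Y'$ be the set of all rows that do not meet $J$. Counting gives $\Delta(Y')\le w$ and $\Delta_{t-1}(Y'\cap[t-1])=0$. Since $Y'$ omits at most $w$ rows $i\ge t$,

$$\Delta(X\cup Y')\le\Delta_{t-1}(X)+w\le2w .$$

If $Y'$ had share below $0.1$, then $X\cup Y'$ would have share between $0.5$ and $0.7$, contrary to (11). So $Y'$ has share above $0.9$.

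Take $X_t=X\cap Y'$. This set does not meet column $t$, so $\Delta_t(X_t)\le\Delta_{t-1}(X)$. Its complement in $[t]$ has share below $0.5+0.1$. □

**Definition 4.** A digraph is *$\delta$-fragile* if deleting at most $\delta m$ vertices leaves no strong component with more than $\delta m$ vertices.

**Lemma 7.** *For every $\varepsilon>0$ there is $\delta>0$ such that, for large $m$ and all $k\le m$,*

$$\Pr[D(k,p)\text{ is }\delta\text{-fragile}]\le\exp\big(F(\infty,pk)/p+\varepsilon m\big).$$

*Proof.* We choose a small $\eta>0$, and then $\delta$ much smaller than $\eta$. After the deletion, consider the strong components with at least two vertices. Suppose there are $j$ of them, with vertex set $W$ and $|W|+r$ internal arcs in total. Deleting an endpoint of every internal arc outside a spanning forest removes at most $r+j$ vertices and leaves an acyclic digraph.

(i) If $j\ge\eta m$, there are $t=\lceil\eta m/2\rceil$ disjoint cycles of length at most $2/\eta$. This has probability at most $(\sum_{i\le2/\eta}\alpha^i)^t/t!$, which is superexponentially small.

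(ii) Suppose $r\ge\eta m$. Group the components into at most $2/\delta$ groups of size at most $2\delta m$. At least $|W|+\eta m$ arcs then lie among at most $2\delta m|W|$ pairs. For a given grouping, and $2e\alpha\delta<1$, this has probability at most $(2e\alpha\delta)^{|W|+\eta m}$. Summing over $W$ and its groupings gives at most

$$2^m(1+4e\alpha)^m(2e\alpha\delta)^{\eta m}.$$

For small $\delta$, this is below any prescribed exponential in $m$.

(iii) Otherwise some set of $k'=(k-\lceil3\eta m\rceil)_+$ vertices induces an acyclic digraph. This has probability at most $\binom k{k'}a(k',\infty)$. By Lemma 3 and uniform continuity, that is at most $\exp(F(\infty,pk)/p+\varepsilon m/2)$ for small $\eta$.

Since $F(\infty,\cdot)$ is bounded on $[0,\alpha]$, cases (i) and (ii) are negligible. □

*Proof of Theorem 1(b).* Let $\mathcal E$ be the event that the digraph of $K$ is $\delta$-fragile for every perfect matching of $K$. By (5), Lemma 7 and Stirling's formula, its weight is at most

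$$\sum_k\Pi_k\Pr[D(k,p)\text{ is }\delta\text{-fragile}]\le\exp\Big(\max_\lambda\Psi(\lambda,0,0)/p+\varepsilon m+o(m)\Big).$$

By Corollary 1, we can choose $\varepsilon$, and then $\delta<1$, so that $\mathcal E$ has exponentially small probability.

Assume that $\mathcal E$ fails. Then $D$ has a strong component with more than $\delta m$ vertices. This component lies in the nucleus. By (3), it contributes more than $\delta^2m^2$ nonzeros to $B^{-1}$.

Now suppose that some LU factorization has at most $w^2$ nonzeros, where $w=\delta^2m/40$. Fix any perfect matching of $B$, and use it to identify rows with columns. Start with the partition of the vertices into one part. While a part $Z$ has more than $\delta m$ vertices, split it by the set $X$ of Lemma 6, and mark the at most $2w$ vertices of $N(X)\setminus X$.

Every part has at least $\delta m/20$ vertices. So there are at most $20/\delta$ splits and at most $\delta m$ marked vertices. Each arc leaving a set $X$ ends at a marked vertex. Hence every cycle of unmarked vertices lies within one part.

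The digraph of $B$, and therefore that of $K$, is $\delta$-fragile. The matching was arbitrary, so $\mathcal E$ holds, a contradiction. The limit in the Gaussian model is given by Corollary 1. □

## 7 Counting pivots

The link between pivots and hyper-sparsity holds for every constraint matrix. If slack $i$ is basic, let $\nu_i(B)$ be the number of nonbasic columns with a nonzero in its row of the tableau $B^{-1}(A\,|\,I)$. Otherwise put $\nu_i(B)=0$.

**Lemma 8.** *Fix any matrix $A$ and any lexicographically perturbed cost in the boxed program. Let $b$ be uniform on $\mathcal Z$, with optimal basis $B$. The expected number of pivots in reoptimizing row $i$ lies between $\frac12\mathbb E\,\nu_i(B)$ and $\mathbb E\,\nu_i(B)$.*

*Proof.* The cells are projections of the lower faces of the zonotope obtained by appending the costs as an extra coordinate. They therefore meet face to face. On almost every line parallel to $e_i$, the pivots correspond to crossings of interior facets. Their number is one less than the number of cells met.

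Let $S$ range over the sets of $m-1$ columns of $(A\,|\,I)$, and put $d(S)=|\det(S\,|\,e_i)|$. Projected along $e_i$, the cell of a basis $B'$ has volume $\sum_{S\subset B'}d(S)$, and $\mathcal Z$ has volume $\sum_Sd(S)$.

If $d(S)\ne0$, then $S$ lies in exactly $1+\nu_i(S\,|\,e_i)$ bases. So the interior facets have total projected volume

$$\sum_Sd(S)\,\nu_i(S\,|\,e_i)=\operatorname{vol}(\mathcal Z)\;\mathbb E\,\nu_i(B).$$

Every nonempty chord of $\mathcal Z$ parallel to $e_i$ has length $l\ge1$, since $e_i$ is a generator. Consider a crossing at distance $t$ from one end. Averaged over the two signs, the starting points that lead to it have measure $\frac12(\min(1,t)+\min(1,l-t))$. This lies between $\frac12$ and $1$. □

*Proof of Theorem 2.* (i) We first show that $\mathbb E(m-k)=\Omega(m)$. Let $d_k$ be the mean absolute determinant of an unconditioned $k\times k$ matrix. The probability $P_k$ of the value $k$ is proportional to $\binom mk\binom nkd_k$. Expansion along a row gives $d_{k+1}\le(k+1)p\mu\,d_k$. Hence $(k+1)P_{k+1}\le\beta\mu(m-k)P_k$. Summing over $k$ gives

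$$\mathbb E(m-k)\ge m/(1+\beta\mu).$$

By Lemma 1, given $R$, $C$ and the pattern of $K$, the rows outside $R$ keep their unconditioned patterns.

(ii) Let $\rho<1$. Then $\mathbb E\nu_i\le\mathbb E\kappa_i=O(1)$ by (7). A row outside $R$ is nonzero with probability bounded away from zero, and then $\nu_i\ge1$. By (i) and Lemma 8, the expected number of pivots is $\Theta(1)$.

Consider a pivot across a facet generated by $S$. By Lemma 2, it is permutable if position $i$ of the basis $(S\,|\,e_i)$ is clean. At most $1+\nu_i\le\kappa_i$ interior facets are generated by $S$, since each cell containing $S$ has two such facets and each interior facet lies in two cells. As in Lemma 8, the expected number of pivots that are not permutable is at most $\mathbb E[\kappa_i\mathbf 1[i\text{ is not clean}]]$. This is $O(1/m)$ by (7).

(iii) Let $\rho>1$. Except with exponentially small probability, the digraph of $K$ has a strong component with more than $\delta m$ vertices. A row $i\notin R$ meets its columns with probability at least $1-q^{\delta m}=\Omega(1)$. By (3), the nonbasic slacks of that component then give $\nu_i\ge\delta m$. By (i), the average of $\mathbb E\nu_i$ over the rows is $\Omega(m)$. Since $\nu_i\le n$, Lemma 8 completes the proof. □

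## 8 Conclusion

In two conditioned models of sparse linear programs, small nuclei, sparse inverses and sparse LU factors disappear at the same explicit threshold. Below it, the permutation update of [7] handles all but an $O(1/m)$ fraction of the exchanges from a fresh factorization, in expectation. In the boxed model, the same threshold separates constant from linear pivot counts in reoptimization.

We have not treated the critical case $\rho=1$, the fraction of permutable updates above the threshold, or the threshold when $A$ is fixed before conditioning. Our models also lack the structure of practical instances, so they do not predict the particular success rate measured in [7] for updates that otherwise fall back on the Forrest–Tomlin method [5].
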